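# Minimax Regret for Estimation of Vertex Degrees in a Sampled Network

Claude

*Autonomous unpublished manuscript*

## Abstract

Ganguly and Kolaczyk proposed estimating the degrees of the vertices in an induced subgraph sample by a Bayes rule whose prior is the degree distribution of the parent network. We determine how closely this rule can be matched when that distribution is unknown. The sampling rate is fixed and known, and regret means excess total squared error.

Consider networks with at most $N$ vertices, degeneracy at most $\alpha$, and at most $Nx^{-s}$ vertices of degree $x$ or more, where $s>1$. For large $N$ the minimax regret has exact order $\alpha_*(N/\alpha_*)^{3/(2s+1)}$, where $\alpha_*=\min\{\alpha,N^{2/(2s+3)}\}$. This is $N^{3/(2s+1)}$ for forests and $N^{5/(2s+3)}$ for unrestricted degeneracy. If instead the degrees are bounded by $D$, between a large constant and $N/2$, the regret can be made negligible relative to the worst-case risk of the scale-up estimator if and only if $D=o(N^{2/3})$. The lower bounds hold for every estimator. The upper bounds are attained by a single empirical Bayes estimator with no tuning parameters.

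## 1 Introduction

When a network is observed through a random subset of its vertices, each sampled vertex shows only some of its neighbors. Dividing the observed degree by the sampling rate gives the scale-up, or method of moments, estimator (MME) of the true degree. Ganguly and Kolaczyk [1] proposed several competitors. The largest gains in their simulations come from a Bayes estimator that uses the degree distribution as a prior.

That distribution is usually unknown. The plug-in analysis in [1] asks for an estimate of it with uniform error $o(p^2/n)$, where $p$ is the sampling rate and $n$ the sample size. This is less than the mass of a single vertex. The performance of a nonparametric plug-in, such as one built on [2], is left open there. In this paper we ask how much of the Bayes estimator's gain any procedure can recover from the sampled network, and which procedure recovers it.

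For independent observations this is the compound decision problem of Robbins [3]; see [4, 5] for rates in that problem and its empirical Bayes counterpart. The closest result to ours is due to Shen and Wu [6]. For $N$ independent Poisson counts whose prior has bounded $s$-th moment, they find total regret $N^{3/(2s+1)}$ up to logarithmic factors. Fitting a prior by unbiased risk estimation is analyzed for independent Gaussian data in [7], and for Poisson data, with regularization in the heavy-tailed case, in [8]. Correlated Gaussian and approximately Gaussian data are treated in [9, 10] through effective sample sizes. None of these results covers sampled degrees, whose variances and correlations are both set by the unknown graph.

We show that this dependence changes the exponent, and that the change is governed by the degeneracy, or largest core number, of the network. (Degeneracy also governs the query complexity of estimating degree moments [11].) Our lower bound comes from an explicit family of graphs. Our upper bound is an inequality valid for every graph, expressed through the leading eigenvalues of diagonal blocks of the common-neighbor matrix. On scale free classes the two agree up to constants depending on $p$ and $s$, with no logarithmic gap. We borrow the partition of counts on the square-root scale from [6], and the idea of bounding a linear process offset by a quadratic one from [12].

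## 2 Degree Estimation Methods

Let $G=(V,E)$ be a finite simple graph with degrees $d_v$ and adjacency matrix $A$. Each vertex is sampled independently with known probability $p\in(0,1)$, and $q=1-p$. We observe the subgraph induced on the sampled set $V^*$, with degrees $d_v^*$. The risk of an estimator is

$$\mathcal R(\hat d,G)=\mathbb E\sum_{v\in V^*}(\hat d_v-d_v)^2 .$$

The MME $d_v^*/p$ has risk $2q|E|$. Throughout, $c$ and $C$ are positive constants that depend only on $p$, and on $s$ where it appears. We write $\nabla\psi(k)=\psi(k)-\psi(k-1)$ and read $k\nabla\psi(k)$ as zero at $k=0$.

### 2.1 The Bayes Benchmark

For a finitely supported prior $\pi$ on the nonnegative integers, the Bayes estimator of [1] is $\delta_\pi(d_v^*)$, where

$$\delta_\pi(k)=k+\frac{F_\pi(k+1)}{F_\pi(k)},\qquad F_\pi(k)=\sum_d\pi(d)\,q^d\,(d)_k. \tag{1}$$

Here $(d)_k$ is the falling factorial, and $0/0=0$. Put $t_\pi(k)=p\,\delta_\pi(k)-k$, and let $\pi_G$ be the degree distribution of $G$. We will need three standard facts. The last is a discrete form of Stein's identity [13, 14].

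**Lemma 2.1.**

*(a) The rule $\delta_{\pi_G}$ has the smallest risk at $G$ among all rules that apply one fixed function to each sampled degree.*

*(b) For every $\pi$ and $k\ge1$, we have $\nabla t_\pi(k)\ge-1$.*

*(c) If $X\sim\mathrm{Bin}(d,p)$, then $\mathbb E[(X-pd)\psi(X)]=q\,\mathbb E[X\nabla\psi(X)]$ for every $\psi$.*

The regret of an estimator, and the minimax regret of a class $\mathscr G$ of graphs, are

$$\mathrm{Reg}(\hat d,G)=\mathcal R(\hat d,G)-\mathcal R(\delta_{\pi_G},G),\qquad \mathrm{Reg}^*(\mathscr G)=\inf_{\hat d}\sup_{G\in\mathscr G}\mathrm{Reg}(\hat d,G).$$

The infimum is over all estimators. They may use the entire sampled graph, its vertex labels, and knowledge of $\mathscr G$.

### 2.2 Unbiased Risk Minimization

By Lemma 2.1(c), an unbiased estimate of $\mathcal R(\delta_\pi,G)$ is

$$\widehat{\mathcal R}(\pi)=\frac1{p^2}\sum_{v\in V^*}\Big[q\,d_v^*+t_\pi(d_v^*)^2+2q\,d_v^*\,\nabla t_\pi(d_v^*)\Big].$$

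It is bounded below in $\pi$, by Lemma 2.1(b). Let $\hat\pi$ be any finitely supported prior with $\widehat{\mathcal R}(\hat\pi)\le\inf_\pi\widehat{\mathcal R}(\pi)+1$, and define

$$\hat d_v^{\rm EB}=\delta_{\hat\pi}(d_v^*).$$

This is the empirical Bayes estimator of [1] with a particular fitted prior. It uses only $p$ and the sampled degrees, and involves no truncation or regularization.

## 3 Risk Analysis

We first give a limit that applies to all estimators, then a guarantee for $\hat d^{\rm EB}$, and finally compare the two on classes of networks. All proofs are in the supplementary material.

### 3.1 Risk of Arbitrary Estimates

A *block* consists of $D$ followers and two groups of $a$ hubs each. Every follower is joined to all hubs in exactly one of the two groups, and there are no other edges. Let $\mathscr H(m,D,a)$ be the class of disjoint unions of at most $m$ blocks.

**Proposition 3.1.** *There is a constant $D_0=D_0(p)\ge16$ such that, for all integers $D\ge D_0$, $1\le a\le D/8$ and $1\le m\le\sqrt D$,*

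$$\mathrm{Reg}^*\big(\mathscr H(m,D,a)\big)\ge c\,maD.$$

The MME has risk at most $2qmaD$ on this class. So no use of the sampled network reduces the worst-case regret below the order of the MME's entire risk.

The reason is that there is room below $D$ for about $\sqrt D$ distinguishable degrees. A rule that knows these values can round to them. A statistician has only one observation of each, because the hubs in a group share their sampled neighbors.

### 3.2 Risk of the Empirical Bayes Estimate

The matrix $\mathscr D=A^2$ has the degrees on its diagonal and the numbers of common neighbors off it. It describes the covariance of the sampled degrees [1, Lemma 2.1]. Divide the vertices into bands

$$V_j=\{v: j\le\sqrt{pd_v}<j+1\},\qquad j=0,1,2,\dots$$

Let $T_j$ be the trace and $\Lambda_j$ the largest eigenvalue of the block of $\mathscr D$ indexed by $V_j$. Both are zero for an empty band. Put $T=\sum_jT_j=2|E|$ and $\Lambda=\sum_j\Lambda_j$.

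**Proposition 3.2.** *For every graph $G$ and every sequence $L_j\ge1$ with $|L_{j+1}-L_j|\le1/2$,*

$$\mathrm{Reg}(\hat d^{\rm EB},G)\le C\Big[L_0^{37}+\sum_{j\ge0}\big(L_j^{37}\Lambda_j+e^{-L_j}T_j\big)\Big]. \tag{2}$$

*In particular, if $G$ has an edge, then $\mathrm{Reg}(\hat d^{\rm EB},G)\le C\Lambda\log^{37}(eT/\Lambda)$.*

Thus the risk of the MME counts every eigenvalue of every block, while the regret of $\hat d^{\rm EB}$ counts, up to logarithms, only the largest one in each block. The sequence $L_j$ appears only in the analysis. Letting it vary with $j$ is what removes the logarithms in Proposition 3.4.

#### 3.2.1 Illustration: Networks of Bounded Degree

A graph has *degeneracy* at most $\alpha$ if each of its nonempty subgraphs has a vertex of degree at most $\alpha$. Forests are the case $\alpha=1$. Let $\mathscr B(N,D,\alpha)$ contain the graphs with at most $N$ vertices, maximum degree at most $D$ and degeneracy at most $\alpha$.

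**Proposition 3.3.** *For integers $D_0\le D\le N/2$ and $1\le\alpha\le D$, the class $\mathscr B=\mathscr B(N,D,\alpha)$ satisfies*

$$c\,\alpha\min\{N,D^{3/2}\}\le\mathrm{Reg}^*(\mathscr B)\le\sup_{G\in\mathscr B}\mathrm{Reg}(\hat d^{\rm EB},G)\le C\alpha\min\{N,D^{3/2}\}\log^{37}\!\Big(e+\frac N{D^{3/2}}\Big).$$

*The largest risk of the MME on $\mathscr B$ has order $\alpha N$. Within these ranges, $\mathrm{Reg}^*(\mathscr B)=o(\alpha N)$ if and only if $D=o(N^{2/3})$.*

The threshold does not depend on $\alpha$. Even for forests, the Bayes benchmark cannot be matched uniformly to first order once degrees of order $N^{2/3}$ are allowed.

#### 3.2.2 Illustration: Scale Free Networks

Let $\mathscr S(N,s,\alpha)$ contain the graphs with at most $N$ vertices and degeneracy at most $\alpha$ that satisfy

$$\#\{v:d_v\ge x\}\le Nx^{-s}\quad\text{for all }x\ge1.$$

**Proposition 3.4.** *Fix $s>1$. For $N\ge N_0(p,s)$ and every integer $\alpha\ge1$, put $\mathscr S=\mathscr S(N,s,\alpha)$ and $\alpha_*=\min\{\alpha,N^{2/(2s+3)}\}$. Then*

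$$c\,\alpha_*\Big(\frac N{\alpha_*}\Big)^{\frac3{2s+1}}\le\mathrm{Reg}^*(\mathscr S)\le\sup_{G\in\mathscr S}\mathrm{Reg}(\hat d^{\rm EB},G)\le C\,\alpha_*\Big(\frac N{\alpha_*}\Big)^{\frac3{2s+1}}.$$

*The same bounds hold on the subclass with $\sum_vd_v^s\le N$.*

At bounded degeneracy the exponent is the one found in [6] for independent counts. With no restriction on degeneracy the rate is $N^{5/(2s+3)}$. For example, a power law with degree exponent $3$ corresponds to $s=2$. The rate is then $N^{3/5}$ for forests and $N^{5/7}$ for general networks. The estimator attains these rates without knowing $N$, $s$ or $\alpha$.

## 4 Discussion & Future Research

The empirical Bayes proposal of [1], with its prior fitted by unbiased risk estimation, has minimax regret up to constants on the scale free classes above. Network structure determines the rate. Nevertheless, using that structure in the estimator, as the multivariate estimator of [1] does, cannot improve the order of the worst-case regret on these classes.

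Three questions remain. First, our constants depend on $p$, so sampling rates tending to zero need a separate analysis. Second, we have not optimized the exponent $37$, and the correct logarithmic factor in Proposition 3.3 is open. Third, the definition of $\hat\pi$ involves a global minimization, for which we do not give an efficient algorithm.

# Supplementary Material: Proofs

Let $\xi_v$ indicate that $v$ is sampled, and put $X_v=\sum_{u\sim v}\xi_u$ and $e_v=X_v-pd_v$. Then $X_v\sim\mathrm{Bin}(d_v,p)$ is independent of $\xi_v$, and equals $d_v^*$ when $v$ is sampled. We write $\sum^*$ for a sum over sampled vertices.

We use three classical results.

- **Efron–Stein inequality.** For a function $Y$ of the $\xi_u$, we have $\operatorname{Var}Y\le pq\sum_u\mathbb E(Y^{u,1}-Y^{u,0})^2$. The superscript $u,i$ means that $\xi_u$ is set to $i$.
- **Markov's polynomial inequality.** A polynomial of degree at most $n$ satisfies $\max|P'|\le n^2\max|P|$ on $[-1,1]$.
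- **Bernstein's approximation theorem.** Suppose a function is analytic and bounded by $1$ on a fixed complex neighborhood of $[-1,1]$. Then its Chebyshev series, truncated at degree $n$, has error at most $C'e^{-c'n}$ on a smaller neighborhood. The smaller neighborhood and the constants depend only on the original neighborhood.

## S.1 Proof of Lemma 2.1

(a) By independence of $\xi_v$ and $X_v$, the risk of a rule $\delta(d_v^*)$ is $p|V|$ times its Bayes risk under $\pi_G$. The posterior mean (1) minimizes this.

(b) If $F_\pi(k+1)>0$, the posterior at $k+1$ is the posterior at $k$ reweighted by the increasing function $d-k$. Its mean is therefore at least as large. If $F_\pi(k+1)=0$, then $\delta_\pi(k)=k$ and $\delta_\pi(k+1)=k+1$. So $\delta_\pi$ is nondecreasing, which gives the claim.

(c) Write $X-pd=qX-p(d-X)$ and use

$$p(d-k)\,\mathbb P(X=k)=q(k+1)\,\mathbb P(X=k+1). \tag{3}$$

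∎

## S.2 Proof of Proposition 3.1

Let $M\ge1$ be a constant to be chosen, and let $D_0=64M^2$. Use $m'=\lceil m/(12M)\rceil$ blocks on a fixed vertex set. In block $i=0,\dots,m'-1$, let each follower independently choose the first group with probability

$$\rho_i=\tfrac14+iM/\sqrt D\in[\tfrac14,\tfrac13].$$

We compare risks averaged over this random graph.

*Any estimator.* Reveal the sampled set and the choices of the sampled followers. These determine the sampled graph. The degree of a hub in block $i$ then has conditional variance $\rho_i(1-\rho_i)\ge3/16$ times the number of unsampled followers in that block. So the average risk is at least $\frac38pq\,m'aD$.

*The benchmark.* By Lemma 2.1(a), it suffices to bound the risk of the rule that rounds $X_v/p$ to the nearest degree occurring in $G$.

Regard all followers as one type and each hub group as a type of its own. Index each type by its expected degree $x$, and call its actual degree $\Delta_x$. The indices $a$, $\rho_iD$ and $(1-\rho_i)D$ are at least $M\sqrt D$ apart, and $\operatorname{Var}(\Delta_x-\Delta_y)\le D$.

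Let $\mathcal E_x$ be the event that $|\Delta_x-\Delta_y|<M\sqrt D/2$ for some $y\ne x$. Chebyshev's inequality gives

$$\mathbb P(\mathcal E_x)\le\sum_{y\ne x}\frac{4D}{(x-y)^2}\le\frac{14}{M^2}.$$

Fix a vertex $v$ of type $x$ and put $\zeta=e_v/p$. Let $w=D$ if $v$ is a hub and $w=a$ if it is a follower. Given $G$, we have $\mathbb E\zeta^2\le Cw$ and $\mathbb E\zeta^4\le Cw^2$. The rounding error is at most $2|\zeta|$. It is zero if $\mathcal E_x$ fails and $|\zeta|<M\sqrt D/4$. Its mean square is therefore at most

$$Cw\,\mathbb P(\mathcal E_x)+\frac{Cw^2}{M^2D}\le\frac{Cw}{M^2}.$$

Summing over vertices, the benchmark has average risk at most $Cm'aD/M^2$, with $C$ independent of $M$. Choose $M$ so that $C/M^2\le pq/8$. The average regret of every estimator is then at least $pq\,m'aD/4$. ∎

## S.3 Proof of Proposition 3.2

Write $\theta=t_{\pi_G}$. For a generic prior $\pi$, write $t=t_\pi$ and $\phi=t-\theta$.

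### Step 1: A basic inequality

Since $\delta_{\pi_G}$ is a posterior mean,

$$\mathbb E\sum\nolimits^*(e_v+\theta(k))\,\mathbf 1\{X_v=k\}=0\quad\text{for every }k. \tag{4}$$

Define the linear functional

$$Z(\psi)=\sum\nolimits^*\big[2(e_v-\theta(X_v))\psi(X_v)-4qX_v\nabla\psi(X_v)\big].$$

By (4) and Lemma 2.1(c), $\mathbb EZ(\psi)=0$ for every fixed $\psi$. Expanding the squares gives

$$\sum\nolimits^*\big[(e_v+t(X_v))^2-(e_v+\theta(X_v))^2\big]=2p^2\big[\widehat{\mathcal R}(\pi)-\widehat{\mathcal R}(\pi_G)\big]+Z(\phi)-\sum\nolimits^*\phi(X_v)^2 .$$

Taking $\pi=\hat\pi$, we obtain

$$p^2\,\mathrm{Reg}(\hat d^{\rm EB},G)\le2+\mathbb E\sup_\pi\Big[Z(\phi)-\sum\nolimits^*\phi(X_v)^2\Big]. \tag{5}$$

### Step 2: A variance inequality

Let $V'\subset V$, and let $\lambda$ be the largest eigenvalue of the block of $\mathscr D$ indexed by $V'$. Suppose that functions $\psi_v$ on $\mathbb Z$ vanish outside a set $I$, with $|\psi_v|\le h_0$ and $|\nabla\psi_v|\le h_1$. We claim that

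$$\operatorname{Var}\sum_{v\in V'}\xi_v\psi_v(X_v)\le C(h_0^2+h_1^2\lambda)\,\mathbb E\sum_{v\in V'}\xi_v\mathbf 1\{X_v\in I\}. \tag{6}$$

Call the sum on the left $Y$, and put $y_v=\xi_v\mathbf 1\{v\in V',X_v\in I\}$. Changing $\xi_u$ affects only the terms of $u$ and its neighbors. Each such term changes only if the corresponding $y_v$ equals $1$ in one of the two configurations. Hence

$$|Y^{u,1}-Y^{u,0}|\le\sum_{i=0,1}\big[h_0y_u+h_1(Ay)_u\big]^{u,i}.$$

Each value of $\xi_u$ has probability at least $pq$. The Efron–Stein inequality therefore gives $\operatorname{Var}Y\le C\,\mathbb E(h_0^2|y|^2+h_1^2|Ay|^2)$. Since $|Ay|^2=y^T\mathscr Dy\le\lambda|y|^2$, this proves (6).

### Step 3: Windows

Fix a smooth $\chi:\mathbb R\to[0,1]$ that vanishes outside $(-1,1)$ and satisfies $\sum_{i\in\mathbb Z}\chi(x-i)=1$. Let $C_0$ be a large constant, chosen in Step 6. For each integer $b\ge0$, put $L=L_b$ and split the function $k\mapsto\chi(\sqrt k-b)$ into *windows* $\eta$ as follows. Windows that vanish identically are discarded.

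- **Narrow windows**, when $b<C_0L^4$. For each integer $k\ge0$, take $\eta=\chi(\sqrt k-b)\mathbf 1_{\{k\}}$. Put $I=\tilde I=\{k,k+1\}$ and $B=(b+L)^2$.
- **Wide windows**, when $b\ge C_0L^4$. Let $J=\lceil b/L\rceil$. For each integer $i$, take $\eta(k)=\chi(\sqrt k-b)\chi(k/J-i)$. Put $I_r=\{k\in\mathbb Z:|k-iJ|\le rJ\}$, $I=I_1$, $\tilde I=I_6$ and $B=13bL$.

The windows sum to $1$. Each $b$ has at most $CL^4$ narrow windows or at most $CL$ wide ones. In a wide window, $J\le b\le B$, and $|k-b^2|\le10b$ on $\tilde I$. Also $|\nabla^r\eta|\le CJ^{-r}$ for $r\le3$.

Call a vertex *near* if $|\sqrt{pd_v}-b|\le L$, and *far* otherwise. In both kinds of window, $\eta$ and $\nabla\eta$ vanish outside $I$, and for $k\in\tilde I$ and near $v$,

$$|\sqrt k-b|\le10,\qquad |k-pd_v|\le B,\qquad k\le B^2,\qquad k|\nabla\eta(k)|\le CB. \tag{7}$$

Each integer lies in $\tilde I$ for at most $21\cdot13+4$ windows. Put $\varepsilon=1/300$, and for each window define

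$$Q=\sum\nolimits^*\phi(X_v)^2\mathbf 1\{X_v\in\tilde I\},\qquad \Phi=\sup_\pi\,[Z(\eta\phi)-\varepsilon Q].$$

The supremum in (5) is at most the sum of $\Phi$ over all windows.

### Step 4: A crude bound in any window

Fix a window, and let $\lambda$ be the largest eigenvalue of the block of $\mathscr D$ indexed by the near vertices. Let $n(I')$ count the sampled near vertices with $X_v\in I'$, and put $\mu=\mathbb En(\tilde I)$. Define

$$Y_{\rm far}=\sum\nolimits^*_{v\text{ far}}(e_v^2+B^2)\mathbf 1\{X_v\in\tilde I\},\qquad\tau=\mathbb EY_{\rm far},$$

$$R=\tau+Y_{\rm far}+\sum\nolimits^*\theta(X_v)^2\,\mathbf 1\{X_v\in\tilde I,\ \theta(X_v)^2>2B^2\}.$$

Let $f(k)=\mathbb E\sum^*\mathbf 1\{X_v=k\}$, and let $\tau(k)$ be the part of $\tau$ coming from $X_v=k$. By (4), (7) and Cauchy–Schwarz, $\theta(k)^2f(k)\le B^2f(k)+\tau(k)$ on $\tilde I$. Hence $\theta(k)^2f(k)\le2\tau(k)$ whenever $\theta(k)^2>2B^2$, and so

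$$\mathbb ER\le4\tau. \tag{8}$$

Lemma 2.1(b) gives $-\nabla(\eta t)(k)\le1+|t(k)||\nabla\eta(k)|$ for $k\ge1$. Using (7) and $|t|\le|\phi|+|\theta|$, a vertex with $X_v\in I$ contributes to $Z(\eta t)$ at most

$$C\big[(|e_v|+|\theta|+B)|t|+B^2\big]\le\tfrac\varepsilon2\phi^2+C(e_v^2+\theta^2+B^2),$$

where the functions are evaluated at $X_v$. Other vertices contribute nothing. Thus, for every prior,

$$Z(\eta t)\le\tfrac\varepsilon2Q+C\big(B^2n(I)+R\big). \tag{9}$$

Since $\mathbb EZ(\eta\theta)=0$, it follows that

$$\mathbb E\Phi\le C(B^2\mu+\tau). \tag{10}$$

This suffices when $\mu=0$, so below we assume $\mu>0$.

### Step 5: Bounded Bayes rules are smooth

In a wide window, let $\|\psi\|=\max_{0\le r\le3}J^r\max|\nabla^r\psi|$, using only the values of $\psi$ on $I_2$.

**Claim.** *Fix $K\ge1$, and let $C_0$ be large enough in terms of $K$ and $p$. If $|t_\pi|\le KB$ on $I_4$, then $\|t_\pi\|\le C_KB$. Moreover, some real polynomial $P$ of degree at most $C_KL$ satisfies $\|t_\pi-P\|\le C_KBe^{-2L}$.*

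Put $k_0=(i-4)J$ and $\nu=qk_0/p$, so that $\nu$ has order $b^2$. For $k\in I_4$,

$$\frac{F_\pi(k+1)}{\nu F_\pi(k)}=\frac{t(k)+qk}{qk_0}=1+O_K(1/J).$$

So $M(z)=F_\pi(k_0+z)/(\nu^zF_\pi(k_0))$ lies in $[c_K,C_K]$ for integers $0\le z\le8J$.

Let $U=d-k_0$, where $d$ follows the posterior at $k_0$. Then $M(z)=\nu^{-z}\mathbb E(U)_z$. Define the entire function

$$H(z)=\nu^{-z}\,\mathbb E\Big[\frac{\Gamma(U+1)}{\Gamma(U+1-z)}\mathbf 1\{U\ge\nu/2\}\Big].$$

At the same integers, $0\le M(z)-H(z)\le2^{-z}$.

Suppose $U\ge\nu/2$ and $|z|\le9J$. Integrating the estimate $\Gamma'(w)/\Gamma(w)=\log w+O(1/|w|)$, valid for $\operatorname{Re}w\ge1$, gives

$$\frac{\Gamma(U+1)}{\Gamma(U+1-z)}=U^ze^{O(J^2/U)}=U^ze^{O(1)}.$$

Therefore, on the rectangle $0\le\operatorname{Re}z\le8J$, $|\operatorname{Im}z|\le J$,

$$|H(z)|\le C\,\mathbb E\big[(1+(U/\nu)^{8J})\mathbf 1\{U\ge\nu/2\}\big]\le C(1+H(8J))\le C_K.$$

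Cauchy's estimate gives $|H'|\le C_K/J$ within distance $J/2$ of $[J,7J]$. At the integers of that interval, $H$ is bounded below by a positive constant. Since $J\ge C_0$ is large, $|H|$ is bounded below on a complex neighborhood of $[2J,6J]$ of radius $c_KJ$. On that neighborhood,

$$\tilde t(z)=qk_0\,\frac{H(z+1)-H(z)}{H(z)}-qz$$

is analytic and bounded by $C_K(b^2/J+J)\le C_KB$.

Replacing $H$ by $M$ in this formula gives $t(k_0+z)$. So the two functions differ by at most $C_Kb^24^{-J}$ at the integers of $[2J,6J]$, which correspond to $I_2$. The difference has norm at most $C_KJ^3b^24^{-J}\le C_Ke^{-2L}$, because $b\le JL$ and $J\ge C_0L$.

Finally, rescale $[2J,6J]$ to $[-1,1]$ and apply Bernstein's theorem to $\tilde t$, with degree $C_KL$. Cauchy's estimates bound the first three derivatives of $\tilde t$ and of the approximation error. This proves the Claim.

### Step 6: Wide windows

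We show that

$$\mathbb E\Phi\le C\big(L^{18}\lambda+\tau+e^{-4L}B^2\mu\big). \tag{11}$$

We will choose constants $K$, $c_1$ and $C_0$, in that order. Increasing $C_0$ does not worsen any constant in Steps 4–6.

For near $v$ and $k\in\tilde I$, identity (3) gives

$$\frac{\mathbb P(X_v=k+1)}{\mathbb P(X_v=k)}=1+\frac{pd_v-k-q}{q(k+1)}=1+O(1/J).$$

Hence $\mathbb En(\{k\})\ge c\mu/J$ throughout $\tilde I$.

Lemma 2.1(b) and $J\le B$ give the following propagation property. If $|t|>KB$ at a point of $I_r$, then $|t|>(K-1)B$ at $J+1$ consecutive integers of $I_{r+1}$. To see this, move right from a positive value or left from a negative one.

Suppose first that $|\theta|>3B$ somewhere on $I_5$. Then propagation and (8) give $B^2\mu\le C\tau$, and (10) implies (11). We may therefore assume $|\theta|\le3B$ on $I_5$. By the Claim, $\|\theta\|\le CB$.

*Controlling the fluctuations.* For $x\in\tilde I$, let $g_x$ be the tent function that vanishes outside $\tilde I$ and satisfies $\nabla^2g_x(k+1)=-\mathbf 1\{k=x\}$ for $k\in\tilde I$. Then $|g_x|\le CJ$ and $|\nabla g_x|\le1$. Every $\psi$ vanishing outside $\tilde I$ can be written as

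$$\psi=-\sum_{x\in\tilde I}\nabla^2\psi(x+1)\,g_x.$$

For $l=0,1$, let $S_l(\psi)$ be $\sum^*_{v\text{ near}}(e_v/B)^l\psi(X_v)$ minus its mean. Put $W=J^{-2}\sum_{x,l}|S_l(g_x)|$. Simultaneously for all such $\psi$,

$$|S_l(\psi)|\le WJ^2\max|\nabla^2\psi|. \tag{12}$$

Apply (6) with $h_0=CJ$ and $h_1=C$. Since $\lambda\ge d_v\ge J^2/4$ for any near $v$, we get $\mathbb EW^2\le C\lambda\mu/J^2$. Therefore

$$B^2\,\mathbb EW^2/\mu\le CL^4\lambda. \tag{13}$$

Applying (12) to smooth bump functions gives

$$n(I)\le\mu+CW,\qquad n(I')\ge c\rho\mu-C\rho^{-2}W. \tag{14}$$

The second bound holds for every interval $I'$ of length $\rho J\ge8$ in the convex hull of $\tilde I$, with $\rho\le1$.

We also have, simultaneously for all $\psi$,

$$|Z(\eta\psi)|\le C\|\psi\|\,(BW+R/B). \tag{15}$$

Indeed, $Z(\eta\psi)$ has mean zero, so it is the sum of its centered near part and its centered far part. The functions $B\eta\psi$, $\theta\eta\psi$ and $k\nabla(\eta\psi)(k)$ have second differences at most $CB\|\psi\|/J^2$, because $\|\theta\|\le CB$ and $k/J\le B$. So (12) bounds the near part. Each far term is at most $C\|\psi\|(e_v^2+B^2)/B$ in absolute value, which bounds the far part and its mean.

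Combining (9) and (14) with (15) at $\psi=\theta$, we find that every prior satisfies

$$Z(\eta\phi)-\varepsilon Q\le-\tfrac\varepsilon2Q+C(B^2\mu+B^2W+R). \tag{16}$$

There are now three cases.

*Case 1: $W>c_1L^{-6}\mu$.* The right side of (16) is at most $C(L^{12}B^2W^2/\mu+R)$.

*Case 2: $W\le c_1L^{-6}\mu$, and $|t|>KB$ somewhere on $I_4$.* By propagation, $|\phi|\ge(K-4)B$ at $J+1$ consecutive integers of $I_5$. For all sufficiently small $c_1$, (14) gives $Q\ge c(K-4)^2B^2\mu$. Fix $K$ large enough that the right side of (16) is then at most $CR$.

*Case 3: $W\le c_1L^{-6}\mu$, and $|t|\le KB$ on $I_4$.* By the Claim, $\|\phi\|\le CB$, and $\|\phi-P\|\le CBe^{-2L}$ for a polynomial $P$ of degree at most $CL$. Let $\omega$ be the maximum of $|P|$ on the convex hull of $I_2$.

Markov's polynomial inequality gives $\|P\|\le CL^6\omega$. It also shows that $|P|\ge\omega/2$ on a subinterval of length $cJ/L^2$. For $c_1$ small and $C_0$ large, (14) places at least $c\mu/L^2$ sampled vertices in that subinterval. Thus $Q\ge cL^{-2}\mu(\omega^2-CB^2e^{-4L})$, and consequently

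$$\mu\|\phi\|^2\le CL^{14}\big(Q+e^{-4L}B^2\mu\big).$$

Now (15) and the arithmetic–geometric mean inequality yield

$$Z(\eta\phi)\le C\|\phi\|BW+CR\le\varepsilon\big(Q+e^{-4L}B^2\mu\big)+CL^{14}B^2W^2/\mu+CR.$$

Together the three cases give $\Phi\le C(L^{14}B^2W^2/\mu+R+e^{-4L}B^2\mu)$. Taking expectations and using (8) and (13) proves (11).

### Step 7: Narrow windows

Here $\tilde I=\{k,k+1\}$ and $k+1\le B\le CL^8$. By (3), $\mathbb En(\{k+1\})\le(B/q)\,\mathbb En(\{k\})$, so $\mathbb En(\{k\})\ge q\mu/(2B)$.

If $|\theta(k)|>3B$, then (8) gives $B^2\mu\le CB\tau$, and (10) gives $\mathbb E\Phi\le CB\tau$.

Suppose instead that $|\theta(k)|\le3B$. Let $W$ be the sum of the absolute deviations from their means of the three statistics

$$n(\{k\}),\qquad n(\{k+1\}),\qquad\sum\nolimits^*_{v\text{ near}}(e_v/B)\mathbf 1\{X_v=k\}.$$

By (6), $\mathbb EW^2\le C(1+\lambda)\mu$. Separating near and far vertices as before gives $|Z(\eta\psi)|\le C|\psi(k)|(BW+R/B)$. Since $n(I)\le\mu+W$, inequality (16) holds again.

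If $W>q\mu/(4B)$, the right side of (16) is at most $C(B^4W^2/\mu+R)$. Otherwise $Q\ge q\mu\phi(k)^2/(4B)$, and there are two possibilities. If $|\phi(k)|>K'B^{3/2}$, for a large enough constant $K'$, the right side of (16) is at most $CR$. If not, then

$$Z(\eta\phi)\le C|\phi(k)|BW+CB^{1/2}R\le\varepsilon Q+CB^3W^2/\mu+CB^{1/2}R.$$

In every case $\mathbb E\Phi\le C(B^4(1+\lambda)+B\tau)$. When $b\ge1$ we have $k\ge1$, so $\mu>0$ forces $\lambda\ge1$. Hence

$$\mathbb E\Phi\le CL^{32}\big(\mathbf 1\{b=0\}+\lambda+\tau\big). \tag{17}$$

### Step 8: Summation

Write $\lambda_b$ for $\lambda$, and let $\tau_b$ be the largest value of $\tau$ among the windows of $b$. By (5), (11) and (17), the regret is at most

$$CL_0^{36}+C\sum_b\Big[L_b^{36}(\lambda_b+\tau_b)+e^{-3L_b}\sum_{v\text{ near }b}d_v\Big].$$

Here we used $B^2\mu\le CL^2\sum_{v\text{ near}}d_v$ in wide windows.

*Near vertices.* Suppose $V_j$ contains a vertex near $b$. Then $|j-b|\le L_b+1$, so $L_j/2\le L_b\le3L_j$. For each $j$ there are therefore at most $9L_j$ such values of $b$.

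Also, $\lambda_b$ is at most the sum of $\Lambda_j$ over these bands. This holds because the squared operator norm of a matrix is at most the sum of those of its row blocks. So the near terms total at most $C\sum_j(L_j^{37}\Lambda_j+e^{-L_j}T_j)$.

*Far vertices.* Let $x=|\sqrt{pd_v}-b|>L_b$. An isolated far vertex contributes nothing, since $0\notin\tilde I$ for $b\ge1$. For any other far vertex, $X_v\in\tilde I$ implies

$$|\sqrt{X_v}-\sqrt{pd_v}|\ge x-10\qquad\text{and}\qquad e_v^2+B^2\le Cx^{16}d_v.$$

The binomial moment generating function is at most that of a Poisson variable with the same mean. Chernoff's bound therefore gives $\mathbb P(|\sqrt{X_v}-\sqrt{pd_v}|\ge y)\le2e^{-y^2}$ for $y\ge0$. So $v$ contributes at most $Cd_ve^{-4x}$ to $L_b^{36}\tau_b$.

If $v\in V_j$, then $L_j\le L_b+(x+1)/2\le2x$. Summing over $b$ gives at most $Cd_ve^{-L_j}$, and summing over $v$ proves (2).

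The last assertion of the proposition follows by taking every $L_j$ equal to $\log(eT/\Lambda)$, since $1\le\Lambda\le T$. ∎

## S.4 Proof of Proposition 3.3

We first bound the eigenvalues. Let $G$ have degeneracy at most $\alpha$, and let $\Sigma(n)$ be the sum of its $n$ largest degrees, or of all degrees if $n>|V|$. For an integer $h\ge1$, put $\beta=\min\{\alpha,\lceil h^2/p\rceil\}$. We claim that

$$\sum_{j<h}\Lambda_j\le2\beta h^3/p+2\,\Sigma(\beta h). \tag{18}$$

Let $A_j$ consist of the rows of $A$ indexed by $V_j$, so that $\Lambda_j=\|A_j\|_{\rm op}^2$. For $j<h$, split $A_j=A_j^++A_j^-$ into $0$–$1$ matrices so that each row of $A_j^+$ and each column of $A_j^-$ has at most $\beta$ ones. If $\beta=\alpha$, use an orientation of $G$ with out-degrees at most $\alpha$. Otherwise take $A_j^+=A_j$.

The product of the largest row sum and the largest column sum gives $\|A_j^-\|_{\rm op}^2\le\beta h^2/p$.

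Next, $\|A_j^+\|_{\rm op}^2$ is at most the largest row sum of $A_j^+(A_j^+)^T$. That sum is at most $\sum_{u\in O_j}d_{u,j}$ for some set $O_j$ of at most $\beta$ vertices, where $d_{u,j}$ counts the neighbors of $u$ in $V_j$. The union of the sets $O_j$ has at most $\beta h$ elements, and $\sum_jd_{u,j}=d_u$. This proves (18).

*Upper bound.* For $G\in\mathscr B$ we have $\Lambda\le T\le2\alpha N$. Taking $h=\lceil\sqrt D\rceil+1$ in (18) also gives $\Lambda\le C\alpha D^{3/2}$. Now apply (2) with every $L_j$ equal to $\log(e+N/D^{3/2})$.

*Lower bound.* Take $a=\lceil\alpha/16\rceil$ and $m=\lfloor\min\{\sqrt D,N/(2D)\}\rfloor$. Each block has at most $2D$ vertices, maximum degree at most $D$ and degeneracy at most $a$. So $\mathscr H(m,D,a)\subset\mathscr B$, and Proposition 3.1 applies.

Finally, a union of $\lfloor N/(2D)\rfloor$ blocks lies in $\mathscr B$ and has at least $c\alpha N$ edges. So the largest risk of the MME has order $\alpha N$. Dividing the two regret bounds by $\alpha N$ gives the threshold. ∎

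## S.5 Proof of Proposition 3.4

Put $\kappa=(N/\alpha_*)^{1/(2s+1)}$, so that the asserted rate is $\alpha_*\kappa^3$. We have $\kappa\ge N^{1/(2s+3)}$ and $\alpha_*\le\kappa^2$. Moreover, either $\alpha_*=\alpha$ or $\alpha_*=\kappa^2$.

*Lower bound.* Take $D=\lfloor\kappa^2\rfloor$, $a=\lceil\alpha_*/32\rceil$ and $m=\lfloor\kappa/3\rfloor$. For large $N$ these satisfy the hypotheses of Proposition 3.1. Every graph in $\mathscr H(m,D,a)$ has at most $2mD\le N$ vertices and degeneracy at most $\alpha$. It also satisfies

$$\sum_vd_v^s\le m(2aD^s+Da^s)\le3maD^s\le\alpha_*\kappa^{2s+1}=N.$$

It therefore lies in the stated subclass of $\mathscr S$. The minimax regret is at least $c\,maD\ge c\,\alpha_*\kappa^3$.

*Upper bound.* For $G\in\mathscr S$, the tail condition gives

$$T\le CN,\qquad\sum_{j\ge h}T_j\le CNh^{2-2s}\quad(h\ge1),\qquad\Sigma(n)\le CN^{1/s}n^{1-1/s}.$$

In (2), choose

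$$L_j=1+2s\max\Big\{0,\ \log\frac{\kappa}{j+4s}\Big\}.$$

Consecutive values differ by at most $1/2$, and $L_0^{37}\le C\kappa^3$.

For $j\ge\kappa$ we have $L_j=1$ and $\Lambda_j\le T_j$. These bands contribute at most $CN\kappa^{2-2s}=C\alpha_*\kappa^3$.

Group the remaining bands according to $h/2<j+1\le h$, where $h\le4\kappa$ is a power of two. In such a group,

$$L_j\le C\log(4e\kappa/h),\qquad e^{-L_j}\le C(h/\kappa)^{2s},\qquad\sum T_j\le CNh^{2-2s}.$$

In (18) we have $\beta\le C\alpha_*$, so

$$\sum_{j<h}\Lambda_j\le C\alpha_*h^3+CN^{1/s}(\alpha_*h)^{1-1/s}\le C\alpha_*\kappa^3(h/\kappa)^{1-1/s}.$$

The group therefore contributes at most

$$C\alpha_*\kappa^3\Big[(h/\kappa)^{1-1/s}\log^{37}(4e\kappa/h)+(h/\kappa)^2\Big].$$

Since $s>1$, the bracket has bounded sum over the powers of two $h\le4\kappa$. Hence $\mathrm{Reg}(\hat d^{\rm EB},G)\le C\alpha_*\kappa^3$. ∎
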